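# Fewer Queries than Weights: The Query–Precision Trade-off for Extracting Smoothed Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic two-layer ReLU network with $d$ inputs and $h$ hidden units can be extracted with about $dh$ logit queries. This has been regarded as optimal, since the network has $dh$ weights. We show that the true cost depends on precision and can be much smaller.

We consider networks with one logit whose bounded real parameters are perturbed by Gaussian noise of standard deviation $\sigma$. The adversary chooses real inputs, sees $P$ bits of each output, and wants a copy accurate to $B$ bits on every input. We prove that the optimal number of queries is

$$\Theta\!\left(\frac{dhB}{\min\{P,\;B+\min(d,h)\}}\right),$$

provided that $B$ is at least polylogarithmic, and $P-B$ and $d$ at least logarithmic, in $dh/\sigma$. With exact outputs this is $\Theta(\min\{dh,(d+h)B\})$, and a polynomial-time attack attains it. The lower bound holds for adaptive adversaries with unlimited computation.

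## 1 Introduction

A deployed neural network reveals its weights through its answers, and the main cost of exploiting this is the number of queries. Jagielski et al. [1] gave a functionally equivalent extraction attack on two-layer ReLU networks that uses $O(dh)$ queries. It visits the neurons one at a time and measures each incoming weight with a finite difference. They argued, by counting parameters, that no attack can improve on this by more than a constant factor. The later attacks that we know of for real-valued weights also spend order $d$ queries per neuron.

Counting parameters addresses recovery with no error at all. Actual attacks stop at a finite precision, about 23 bits per weight in [1]. For that goal a count of real parameters proves nothing, and a count of bits proves little when the answers are long. We determine the cost of this goal.

Our results concern smoothed networks, which are arbitrary bounded networks with Gaussian noise of standard deviation $\sigma$ added to the parameters. Let $\Lambda=\log(100dh/\sigma)$ and $m=\min(d-1,h)$.

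- **An attack on many neurons at once (Theorem 2).** For any $k\le m$, outputs with $B+O(k+\Lambda)$ bits allow $B$-bit extraction from $O(dh(B+\Lambda)/k+h\Lambda\log 2k)$ queries. With $B+O(k^2+\Lambda)$ bits the attack runs in polynomial time. For example, if $d=h=n$ and $\sigma$ is inverse polynomial, then $O(n\log^2 n)$ sufficiently precise scalar answers recover a network of $n^2$ real weights to inverse-polynomial error.
- **A lower bound for exact answers (Theorem 1).** Beyond the first $O(\Lambda)$ bits of each weight, even an infinitely precise answer is worth only $O(B+m)$ bits to the adversary.
- **The optimal query complexity (Theorem 3).** The bounds match under the conditions in the abstract. In that range, order $dh$ is optimal exactly when $\min(P,m)=O(B)$.
- **An application to deep networks (Corollary 1).** Given a coarse estimate of its first $h+1$ columns and its biases, a smoothed first layer of width $h<d$ can be recovered, up to the scale and sign of each row, from $O(d(B+\Lambda))$ high-precision queries. The later layers need only satisfy a local nondegeneracy condition.

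The savings require $P\gg B$. We do not claim a faster attack in double precision, where our lower bound leaves little room for one.

## 2 Preliminaries

The victim is the function

$$f(x)=c+\sum_{i=1}^h a_i\,\mathrm{ReLU}(w_i\cdot x+b_i),\qquad x\in\mathbb R^d,\quad d\ge2 .$$

It is *$\sigma$-smoothed*, for $0<\sigma\le1$, if each parameter is a fixed number in $[-1,1]$ plus an independent $\mathcal N(0,\sigma^2)$ variable. The fixed numbers form the *base network*. We allow both $h<d$ and $h\ge d$.

Put $N=100dh/\sigma$, so that $\Lambda=\log N$. Logarithms have base two. We write $\mathrm{poly}$ for $N^C$, where $C$ is an absolute constant that may change between occurrences. The Euclidean norm and its operator norm are $\|\cdot\|$. The maximum norm and its operator norm are $\|\cdot\|_\infty$.

We use two standard tools. First, a Gaussian $Z$ with any mean and standard deviation at least $s$ satisfies

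$$\Pr[\,|Z|\le u\,]\le u/s. \tag{1}$$

Second, given a rational basis of a lattice of rank $g$ and a rational target, Babai's algorithm [2] finds in polynomial time a lattice point whose distance from the target is at most $2^{g/2}$ times the minimum.

## 3 Threat Model

### 3.1 Adversarial Goal

The goal of *$B$-bit extraction* is to output a function $\hat f$ with

$$|\hat f(x)-f(x)|\le 2^{-B}(1+\|x\|)\qquad\text{for all }x\in\mathbb R^d .$$

Functional equivalence is the limit $B\to\infty$. Success probabilities are over the smoothing and the adversary's coins.

### 3.2 Adversarial Capabilities

The adversary knows $d$, $h$ and $\sigma$, and chooses queries $x\in\mathbb R^d$ adaptively. A *$P$-bit oracle* returns any number within $2^{-P}(1+\|x\|)$ of $f(x)$. The case $P=\infty$ is the exact oracle.

Our attacks work against every $P$-bit oracle. For finite $P$, the lower bound uses the *rounding oracle*, which returns the nearest integer multiple of $2^{-P}(1+\|x\|)$.

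### 3.3 Precise Extraction is Hard

We first state the limit that every attack faces.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every base network. Suppose an adversary makes at most $q$ queries to the exact oracle and achieves $B$-bit extraction of the $\sigma$-smoothed victim with probability at least $1/2$. Then*

$$q\ \ge\ \frac{dh\,(B-C\Lambda)}{B+\min(h,2d+1)} .$$

*Against the $P$-bit rounding oracle, also $q\ge dh(B-C\Lambda)/(P+C\Lambda)$. Both bounds hold even if the adversary knows the base network.*

The proof is in Appendix A. Once the activation pattern at a query is known, the answer is one linear equation in the first-layer parameters. After $q$ queries, $dh-q$ dimensions are untouched by these equations, and each still needs about $B$ bits. Those bits must come from the patterns. A pattern has $h$ bits, and only $O(d)$ of them are unpredictable from a coarse copy of the network.

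Letting $B\to\infty$ gives $q\ge dh$, which proves the parameter-counting claim of [1] for error-free extraction. For finite $B$, the bound leaves room for an attack that learns mainly from activation patterns.

## 4 Extraction with Fewer Queries than Weights

**Theorem 2.** *There is an absolute constant $C$ such that, for every $1\le k\le m$ and $P\ge B+C(k+\Lambda)$, an attack achieves $B$-bit extraction of a $\sigma$-smoothed victim with probability at least $1-3/N$, using*

$$O\!\left(\frac{dh\,(B+\Lambda)}{k}+h\Lambda\log 2k\right)$$

*queries to a $P$-bit oracle. It outputs a two-layer network with $h+2$ hidden units. Its running time is $2^k$ times a polynomial in $d,h,B,\Lambda$. If $P\ge B+C(k^2+\Lambda)$, the factor $2^k$ can be removed.*

**Intuition.** Near a point where $k$ neurons are all critical, the slope of $f$ along one axis is a constant plus a subset sum of $k$ fixed numbers. Two queries measure the slope, and decoding the sum tells us on which side of each of the $k$ hyperplanes we stand. A rough estimate of a $k\times k$ block of weights lets us move toward all $k$ hyperplanes together. We can therefore run $k$ binary searches with the same queries.

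### 4.1 Notation and Regularity

Normalize each neuron by its first weight:

$$\ell_i(x)=\frac{w_i\cdot x+b_i}{w_{i1}}=x_1+\sum_{j=2}^d s_{ij}x_j-t_i,\qquad \gamma_i=a_i|w_{i1}| .$$

We call $(t_i,s_{i2},\dots,s_{id})$ the *signature* of neuron $i$, adapting the term from [3]. Since $\mathrm{ReLU}(-u)=\mathrm{ReLU}(u)-u$,

$$f=\sum_{i=1}^h\gamma_i\,\mathrm{ReLU}(\ell_i)+\text{an affine function}. \tag{2}$$

Number the neurons so that $t_1<\dots<t_h$. A *block* is a nonempty set of consecutive indices.

Let $G$ be a set of $g\le d-1$ neurons. Identify $y\in\mathbb R^g$ with the input that has $y$ in coordinates $2,\dots,g+1$ and zeros elsewhere. Write $\ell_G$, $t_G$, $\gamma_G$ for the vectors indexed by $G$, and let $S_G=(s_{ij})_{i\in G,\,2\le j\le g+1}$. Then $\ell_G(y)=S_Gy-t_G$, so all neurons of $G$ are critical at $p_G=S_G^{-1}t_G$.

**Definition.** For $\kappa\ge2$, the set $G$ is *$\kappa$-good* if:

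- **(G1)** its signatures have entries of magnitude at most $\kappa$, and $\|S_G^{-1}\|\le\kappa$;
- **(G2)** $f-\sum_{i\in G}\gamma_i\mathrm{ReLU}(\ell_i)$ is affine on the ball of radius $1/\kappa$ about $p_G$;
- **(G3)** for $M\in\{1,2^{g+1}\}$, every nonzero $v\in\mathbb Z^G$ with $\|v\|_\infty\le M$ has $|v\cdot\gamma_G|\ge(2M+1)^{-g}/\kappa$.

**Lemma 1.** *For some $\kappa=\mathrm{poly}$, with probability at least $1-1/N$:*

- **(R1)** *all parameters, signature entries and $\gamma_i$ have magnitude at most $\kappa$;*
- **(R2)** *$t_{i+1}-t_i\ge1/\kappa$ for all $i$, and $|\sum_{i\in G}\gamma_i|\ge1/\kappa$ for every block $G$;*
- **(R3)** *every block of size at most $m$ is $\kappa$-good.*

Appendix B has the proof. We call such a network *regular*, and assume regularity for the rest of this section.

### 4.2 Attack Overview

The attack has four parts.

- **Critical point search** finds every $t_i$ and $\gamma_i$, and one column of weights.
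- **Block recovery** uses a coarse estimate of $S_G$ to learn further columns for all neurons of $G$ together.
- **Doubling** supplies those coarse estimates, for blocks of size $1,2,4,\dots,k$.
- **Last layer extraction** finds the affine term in (2).

### 4.3 Critical Point Search

This step follows [1, 4, 5]. We include a proof because we need its dependence on $P$.

**Lemma 2.** *Let $P\ge C\Lambda$. With probability at least $1-1/N$, $O(h\Lambda)$ queries determine all $t_i$ and $\gamma_i$ within $2^{-P}\mathrm{poly}$. Afterwards, four queries determine any chosen $s_{ij}$ within $2^{-P}\mathrm{poly}$.*

*Proof.* The function $t\mapsto f(te_1)$ is piecewise linear, and its slope jumps by $\gamma_i$ at $t_i$. Cover $[-2\kappa,2\kappa]$ by a randomly shifted grid of mesh $\Delta=1/(4\kappa)$. With probability at least $1-1/N$, no $t_i$ lies within $\Delta/(hN)$ to the right of a grid point. Two queries then give the slope at any grid point within $2^{-P}\mathrm{poly}\le1/(8\kappa)$.

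By (R2), two grid points enclose some $t_i$ exactly when their measured slopes differ by more than $1/(2\kappa)$. Bisection finds all occupied cells with $O(h\Lambda)$ queries. Each contains a single $t_i$. The difference of the slopes at its ends gives $\gamma_i$, and the intersection of the two lines gives $t_i$. The errors are $2^{-P}\mathrm{poly}$ because $|\gamma_i|\ge1/\kappa$.

Now let $x^\pm=(\hat t_i\pm\Delta)e_1$, where $\hat t_i$ is the estimate of $t_i$. All the forms $\ell_1,\dots,\ell_h$ have magnitude at least $\Delta/2$ at both points, and only $\ell_i$ changes sign between them. A step of length $r=\Delta/(4\kappa)$ along $e_j$ changes no sign. Hence

$$f(x^++re_j)-f(x^+)-f(x^-+re_j)+f(x^-)=r\gamma_is_{ij},$$

and we divide by $r\hat\gamma_i$. ∎

### 4.4 Block Recovery

This is the main step. It uses nothing about $f$ beyond (G1)–(G3).

**Lemma 3.** *For each $\kappa=\mathrm{poly}$ there is $\eta=1/\mathrm{poly}\le1/N$ with the following property. Let $G$ be $\kappa$-good of size $g$, and suppose $S_G$ and $t_G$ are known entrywise within $\eta$. Let $J\subseteq\{g+2,\dots,d\}$ and $0<\varepsilon\le\eta$, and assume $2^{-P}\le\varepsilon3^{-g}/\mathrm{poly}$.*

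*Then, with probability at least $1-N^{-3}$, we can determine $S_G$, $t_G$ and all $s_{ij}$ with $i\in G$, $j\in J$ within $\varepsilon$, using*

$$O\big((g+|J|)\log(1/\varepsilon)\big)$$

*queries. The only step that is not polynomial-time is a search over $2^g$ patterns. It can be avoided if $2^{-P}\le\varepsilon2^{-Cg^2}/\mathrm{poly}$.*

*Proof.* Write $S=S_G$, and let $\mathbf 1_i$ be the $i$th unit vector of $\mathbb R^G$.

**Step 1: choice of scales.** Let $\rho>0$ and $R_0=2\kappa\rho$. Every query below will have the form $x=z+y+ue_1$, where $y\in\mathbb R^g$ and

$$z\in\{0\}\cup\{\rho e_j:j\in J\},\qquad \|\ell_G(z+y)\|_\infty\le2R_0,\qquad |u|\le R_0. \tag{3}$$

For such a point, $\|\ell_G(y)\|_\infty\le 2R_0+\kappa\rho$ and $y-p_G=S^{-1}\ell_G(y)$. So $\|x-p_G\|\le\rho\cdot\mathrm{poly}$, with a factor independent of $\rho$. Fix $\rho=1/\mathrm{poly}$ so that $R_0\le1$ and all these points lie in the ball of (G2).

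From the given estimates form $T=\hat S^{-1}$ and $\hat p=T\hat t_G$. By (G1), we can fix $\eta=1/\mathrm{poly}\le\min(\rho,1/N)$ so that

$$\|ST-I\|_\infty\le\tfrac18,\qquad \|\ell_G(\hat p)\|_\infty\le\rho/4. \tag{4}$$

Let $\varepsilon'=\varepsilon/\mathrm{poly}$, with the factor to be fixed in Step 4, and put $\delta=\varepsilon'/(64gdN^3)$.

**Step 2: reading a pattern with two queries.** Let $D(x)$ be the measured value of $(f(x+\delta e_1)-f(x))/\delta$. Let $\pi(x)\in\{0,1\}^G$ indicate which $\ell_i(x)$ are positive. Call $x$ *clear* if no $\ell_i(x)$ with $i\in G$ lies in $[-\delta,0]$.

Every $\ell_i$ has slope one along $e_1$. So by (G2) there is a constant $\beta$ such that, at clear points,

$$|D(x)-\beta-\pi(x)\cdot\gamma_G|\le\mu,\qquad \mu=2^{-P}\mathrm{poly}/\delta .$$

To calibrate, take $x^{(0)}=\hat p-\rho e_1$ and $x^{(i)}=x^{(0)}+2\rho T\mathbf 1_i$ for $i\in G$. By (4), these points are clear and have patterns $0$ and $\mathbf 1_i$. Thus $\hat\gamma_i=D(x^{(i)})-D(x^{(0)})$ is within $2\mu$ of $\gamma_i$. At any clear $x$, the number $A=D(x)-D(x^{(0)})$ satisfies

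$$|A-\pi(x)\cdot\hat\gamma|\le\nu,\qquad \nu=4g\mu .$$

Choose $\pi'\in\{0,1\}^G$ minimizing $|A-\pi'\cdot\hat\gamma|$. Then $|(\pi'-\pi(x))\cdot\gamma_G|\le2\nu+2g\mu\le3\nu$. The assumption on $P$ gives $3\nu<3^{-g}/\kappa$. By (G3) with $M=1$, we have $\pi'=\pi(x)$.

To decode in polynomial time, apply Babai's algorithm to the lattice $\{(v,\,v\cdot\hat\gamma/\nu):v\in\mathbb Z^G\}$ and the target $(0,A/\nu)$. The lattice point given by $\pi(x)$ is within $\sqrt{g+1}$ of the target. So the algorithm returns a point, given by some $v'$, within $2^{g/2}\sqrt{g+1}\le2^g$. The difference $v=v'-\pi(x)$ satisfies

$$\|v\|_\infty\le2^{g+1},\qquad |v\cdot\gamma_G|\le2^{g+1}\nu+2^{g+1}\cdot2g\mu\le2^{g+2}\nu .$$

Under the stronger assumption on $P$, the last quantity is less than $(2^{g+2}+1)^{-g}/\kappa$. Then (G3) with $M=2^{g+1}$ gives $v=0$.

**Step 3: steering all neurons together.** Fix an offset $z$ as in (3) and a target $\lambda\in\{0,\rho\}^G$. We seek $y$ for which the residual $r=\ell_G(z+y)-\lambda$ has $\|r\|_\infty\le\varepsilon'$. Start with $y=\hat p$ and $R=R_0$. While $R>\varepsilon'$, do the following.

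1. Draw $u$ uniformly from $[0,R/8]$.
2. Read the patterns at $z+y+ue_1$ and at $z+y+(u-\rho)e_1$.
3. Take bit $i$ from the first pattern if $\lambda_i=0$, and from the second otherwise. This gives $\xi_i=\operatorname{sign}(r_i+u)$.
4. Replace $y$ by $y-\frac R2T\xi$, and $R$ by $\frac34R$.

We claim that $\|r\|_\infty\le R$ throughout, as long as the points read are clear. Initially $\|r\|_\infty\le\rho/4+\kappa\rho+\rho\le R_0$.

In a given round, $\xi_i=1$ implies $r_i\in[-R/8,R]$, and $\xi_i=-1$ implies $r_i\in[-R,0]$. In both cases $|r_i-\frac R2\xi_i|\le\frac58R$. The new residual is

$$r-\tfrac R2\xi-\tfrac R2(ST-I)\xi .$$

By (4), its norm is at most $\frac58R+\frac1{16}R<\frac34R$. This proves the claim, and also shows that the queries obey (3).

A run takes $O(\log(1/\varepsilon'))$ queries. Given the past, a round meets a point that is not clear with probability at most $16g\delta/R$. Summing this geometric series bounds the failure probability of the run by $64g\delta/\varepsilon'=1/(dN^3)$.

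**Step 4: solving for the weights.** Run Step 3 with the following choices:

- $(z,\lambda)=(0,0)$, giving $y_0$;
- $(z,\lambda)=(0,\rho\mathbf 1_i)$ for each $i\in G$, giving $y_i$;
- $(z,\lambda)=(\rho e_j,0)$ for each $j\in J$, giving $y'_j$.

There are $1+g+|J|\le d$ runs, so all succeed with probability at least $1-N^{-3}$.

Let $Y$ have columns $(y_i-y_0)/\rho$. Then $\|SY-I\|_\infty\le2g\varepsilon'/\rho$. Hence $Y^{-1}=(SY)^{-1}S$ is within $\varepsilon'\mathrm{poly}$ of $S$. Moreover,

$$\|t_G-Sy_0\|_\infty\le\varepsilon',\qquad \big\|(s_{ij})_{i\in G}-S(y_0-y'_j)/\rho\big\|_\infty\le2\varepsilon'/\rho .$$

All the vectors $y_0,y_i,y_j'$ have norm at most $\mathrm{poly}$. Substituting $Y^{-1}$ for $S$ therefore gives every required number within $\varepsilon'\mathrm{poly}$. Fix $\varepsilon'$ so that this is at most $\varepsilon$. Since $\varepsilon\le1/N$, we have $\log(1/\varepsilon')=O(\log(1/\varepsilon))$. ∎

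The output error of Lemma 3 does not depend on its input error, provided the latter is at most $\eta$. Errors therefore do not accumulate when we apply it repeatedly.

### 4.5 Doubling

Round $k$ down to a power of two. Say that *stage $g$ is reached* when $t_i$ and $s_{i2},\dots,s_{i,g+1}$ are known within $\eta$ for every neuron $i$. Lemma 2 reaches stage 1 with $O(h\Lambda)$ queries.

Suppose stage $g<k$ is reached. Cover the neurons by $\lceil h/g\rceil\le2h/g$ blocks of size $g$, allowing the last two to overlap. Apply Lemma 3 to each, with $J=\{g+2,\dots,2g+1\}$ and $\varepsilon=\eta$. This reaches stage $2g$ at a cost of $O(h\Lambda)$ queries. Stage $k$ is thus reached after $O(h\Lambda\log2k)$ queries.

Finally, cover the neurons by at most $2h/k$ blocks of size $k$. Apply Lemma 3 with $J=\{k+2,\dots,d\}$ and $\varepsilon=2^{-B}/\mathrm{poly}$. This gives all signatures within $\varepsilon$, using $O(dh(B+\Lambda)/k)$ queries.

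### 4.6 Last Layer Extraction

**Lemma 4.** *If all signatures and all $\gamma_i$ are known within $\varepsilon\le1$, then $d+1$ more queries give a network $\hat f$ with $h+2$ hidden units such that, for all $x$,*

$$|\hat f(x)-f(x)|\le(\varepsilon+2^{-P})\,\mathrm{poly}\cdot(1+\|x\|).$$

*Proof.* By (R1), $\sum_i\hat\gamma_i\mathrm{ReLU}(\hat\ell_i(x))$ is within $\varepsilon\,\mathrm{poly}\cdot(1+\|x\|)$ of the sum in (2). Subtract it from the answers at $0,e_1,\dots,e_d$. This gives the coefficients of the affine term within $(\varepsilon+2^{-P})\mathrm{poly}$. As in [5], write that term as a difference of two ReLUs. ∎

*Proof of Theorem 2.* Lemma 2 gives the $\gamma_i$, Section 4.5 gives the signatures, and Lemma 4 gives $\hat f$. Every call to Lemma 3 has $g\le k$ and $\varepsilon\ge2^{-B}/\mathrm{poly}$, so the stated conditions on $P$ suffice. There are at most $4h$ calls. With Lemmas 1 and 2, the total failure probability is at most $2/N+4h/N^3\le3/N$.

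For the running time, we may lower $P$ to the stated threshold. Round the answers and the output of each call to $O(P)$ bits, and draw the random shifts from dyadic grids with $O(P)$ bits. This affects only the constants in the estimates. Apart from pattern decoding, the attack is then rational linear algebra on numbers of polynomial length. ∎

## 5 Hybrid Strategies

### 5.1 Combining Patterns with Finite Differences

A finite difference yields $B$ bits of one weight, while a pattern yields one bit for each of $k$ neurons. Using whichever is better is optimal.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $d\ge\Lambda$, $B\ge C\Lambda\log2m$ and $B+C\Lambda\le P\le\infty$. For every base network, the least number of queries that achieves $B$-bit extraction of the $\sigma$-smoothed victim with probability at least $1/2$, against every $P$-bit oracle, is*

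$$\Theta\!\left(\frac{dhB}{\min\{P,\;B+m\}}\right).$$

*If $h\log2h\le d$, the condition on $B$ can be weakened to $B\ge C\Lambda$. For $P=\infty$ the bound is $\Theta(\min\{dh,(d+h)B\})$ and is attained in polynomial time.*

*Proof.* The lower bound follows from Theorem 1, because $\min(h,2d+1)\le5m$.

For the upper bound, let $C_1$ be the constant of Theorem 2, take $C\ge2C_1$, and set

$$k=\min\{m,\ \lfloor(P-B)/C_1-\Lambda\rfloor\}.$$

Then $k\ge1$ and $B+k=\Theta(\min\{P,B+m\})$.

If $k\le B$, measure every $s_{ij}$ by Lemma 2 and finish with Lemma 4. This takes $O(dh+h\Lambda)=O(dh)$ queries, which is $O(dhB/(B+k))$.

If $k>B$, use Theorem 2. Its first term is $O(dhB/k)$. Its second term is $O(hB)$ when $B\ge\Lambda\log2m$, and $O(dB)$ when $h\log2h\le d$. Both are $O(dhB/k)$, since $k\le\min(d,h)$.

The formula for $P=\infty$ follows from $dh/m=\Theta(d+h)$. ∎

### 5.2 Completing the First Layer of a Deep Network

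Because Lemma 3 is local, it can continue the work of another attack on a deeper model. Let

$$F(x)=H\big(V\,\mathrm{ReLU}(Wx+b)\big),$$

where $W\in\mathbb R^{h\times d}$, $b\in\mathbb R^h$ and $V\in\mathbb R^{h'\times h}$ are $\sigma$-smoothed and $h<d$. The fixed function $H$ contains the second-layer biases and everything after them. In this subsection let $N=100dhh'/\sigma$ and $\Lambda=\log N$, and let $G$ be the whole first layer.

**Corollary 1.** *Suppose $H$ is affine on the ball of radius $1/N$ about the origin, with gradient $\zeta$ satisfying $1/N\le\|\zeta\|\le N$. Suppose the adversary knows $S_G$ and $t_G$ within a suitable $\eta=1/\mathrm{poly}$, and $P\ge B+C(h+\Lambda)$. Then, with probability $1-O(1/N)$, all first-layer signatures can be recovered within $2^{-B}$ from $O(d(B+\Lambda))$ queries.*

*Proof.* The preactivations $Wx+b$ vanish at $p_G$. When the parameters are at most $N$ in magnitude, it follows that on a ball of radius $1/\mathrm{poly}$ about $p_G$,

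$$F(x)=H(0)+\sum_i a_i\,\mathrm{ReLU}(w_i\cdot x+b_i),\qquad a=V^{\mathsf T}\zeta .$$

This gives (G2). The $a_i$ are independent Gaussians with standard deviation at least $\sigma/N$, and are independent of $W$ and $b$. So the proofs of (G1) and (G3) in Appendix B apply. Use Lemma 3 with $J=\{h+2,\dots,d\}$ and $\varepsilon=\min(\eta,2^{-B})$. ∎

Each remaining input feature thus costs $O(B+\Lambda)$ queries, where finite differences cost order $h$.

## 6 Related Work

**Extraction.** Milli et al. [4] recover two-layer networks from gradient queries, and Jagielski et al. [1] do so from $O(dh)$ logit queries. The sign recovery step in [1] already works at an input intended to make all hidden units zero, but only after the weights have been measured. Carlini, Jagielski and Mironov [3] treat deeper networks and refine signatures by fitting hyperplanes to critical points. The closest rigorous bound is that of Daniely and Granot [5], who use $O(dh+h\log(1/\delta))$ exact queries at any width, under a $\delta$-regularity condition that perturbed networks satisfy. Chen, Klivans and Meka [6] learn arbitrary two-layer networks under Gaussian inputs with polynomially many queries. Canales-Martínez et al. [7] recover many neuron signs together once the signatures are known. Abad et al. [8] use vector outputs to improve precision without additional queries. We know of no earlier attack that recovers the real weights of such a network from $o(dh)$ scalar answers.

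**Techniques.** Solving low-density subset sums by lattice reduction goes back to Lagarias and Odlyzko [9]. Zadik and Gamarnik [10] use it to recover discrete regression coefficients from very few samples, and Song, Zadik and Bruna [11] use it for phase retrieval and periodic neurons. In our setting the weights are continuous, and the discrete object is the activation pattern. Step 3 of Lemma 3 is a form of the zooming used in quantized feedback control [12]. Lemma 6 below is a standard fact about linear information under Gaussian priors [13]. Krieg, Novak and Ullrich [14] show that logarithmically many adaptive continuous measurements can approximate any vector. Their measurements are designed for that purpose, whereas ours must be evaluations of the victim.

## 7 Conclusion

For smoothed two-layer networks in the range of Theorem 3, a query is worth $\Theta(\min\{P,B+m\})$ of the $dhB$ bits that the adversary needs. Finite differences are optimal when $P$ or $m$ is $O(B)$. Otherwise activation patterns carry more, and extraction takes fewer queries than there are weights.

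Several questions remain. For $B$ between $C\Lambda$ and $C\Lambda\log2m$ and $h\log2h>d$, our bounds can differ by a factor of order $\log 2m$. Polynomial-time decoding uses order $k^2$ spare bits, where exhaustive decoding uses order $k$. Our lower bound concerns uniform approximation and does not address label agreement on a data distribution. Finally, we do not know whether an entire deep network can be extracted with fewer queries than parameters.

## Appendix A: Proof of the Lower Bound

We need two lemmas. The first says that no input is close to too many hyperplanes. Write $\bar w_i=(w_i,b_i)\in\mathbb R^{d+1}$ and $\tau=N^{-6}$.

**Lemma 5.** *With probability at least $1-1/N$, for every unit vector $v\in\mathbb R^{d+1}$, at most $2d+1$ neurons have $|\bar w_i\cdot v|\le\tau$.*

*Proof.* Let $D=d+1$. Except with probability $N^{-2}$, all $\|\bar w_i\|\le N^2$. Take a $(\tau/N^2)$-net of the unit sphere of size at most $(3N^2/\tau)^D$. If the norm bounds hold and the conclusion fails, then some net point $v$ has $|\bar w_i\cdot v|\le2\tau$ for $2D$ neurons. By (1) and independence, this has probability at most

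$$(3N^2/\tau)^D\,h^{2D}\,(2\tau/\sigma)^{2D}=(12N^2h^2\tau/\sigma^2)^D\le N^{-2}.\qquad∎$$

The second says that linear equations leave the remaining dimensions unknown.

**Lemma 6.** *Let $\theta\sim\mathcal N(\theta_0,\sigma^2I_n)$. If a deterministic measurable algorithm makes $q<n$ adaptive, exact linear measurements of $\theta$ and outputs $\hat\theta$, then*

$$\Pr[\,\|\hat\theta-\theta\|\le r\,]\le(r/\sigma)^{n-q}.$$

*Proof.* We may assume the measurement vectors $v_1,\dots,v_q$ are orthonormal: orthogonalize each against its predecessors, and replace a redundant one by a new direction. Complete them to an orthonormal basis, as a function of the $q$ answers.

Each $v_j$ is determined by the earlier coordinates $v_l\cdot(\theta-\theta_0)$, $l<j$. By induction and rotational invariance, all $n$ coordinates are independent $\mathcal N(0,\sigma^2)$ variables. The first $q$ determine $\hat\theta$ and the basis. For success, each of the other $n-q$ must fall in a prescribed interval of length $2r$. Apply (1). ∎

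*Proof of Theorem 1.* Let $n=dh$ and $m'=\min(h,2d+1)$. We may assume $B\ge C\Lambda$. In this proof the neurons keep their original labels.

Give the adversary $c$, all $a_i$ and all $w_{i1}$. Let $\theta\in\mathbb R^n$ list the remaining weights and the biases. Conditionally on the revealed values and on all coins used below, $\theta$ is Gaussian with covariance $\sigma^2I_n$.

**From functions to weights.** A successful output $\hat f$ is itself a $B$-bit oracle for $f$. Run the procedure of Lemma 2 on $\hat f$, which costs no queries to the victim. On a regular network it returns all signatures within $2^{-B}\mathrm{poly}$, in sorted order, except with probability $1/N$. Given the sorting permutation, the formulas $w_{ij}=s_{ij}w_{i1}$ and $b_i=-t_iw_{i1}$ produce $\hat\theta$ with

$$\|\hat\theta-\theta\|\le r,\qquad r=2^{-B}\mathrm{poly}. \tag{5}$$

Let $E$ be the event that the adversary succeeds, the network is regular, this procedure succeeds, and the conclusion of Lemma 5 holds. Then $\Pr[E]\ge1/2-3/N\ge1/4$.

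**Exact oracle.** Assume $q<n$, as otherwise the first bound holds. An *advice string* consists of:

- a permutation of the neurons;
- a vector $\tilde\theta\in[-2\kappa,2\kappa]^n$ whose entries are multiples of $\tau/d$;
- $m'$ bits for each of the $q$ queries.

There are at most $N^{O(n)}2^{m'q}$ such strings. For each fixed string $\alpha$ we define an algorithm $\mathcal A_\alpha$ that makes only linear measurements of $\theta$.

Let $\tilde w_i$ be $\bar w_i$ with its unknown entries replaced by those of $\tilde\theta$. The algorithm simulates the adversary. At a query $x$, it sets $v=(x,1)/\|(x,1)\|$ and guesses the set $I$ of active neurons. If $|\tilde w_i\cdot v|>\tau/2$, it uses the sign of $\tilde w_i\cdot v$. For the other neurons it reads this query's advice bits in order, guessing "inactive" if they run out. It then answers with

$$c+\sum_{i\in I}a_i(w_i\cdot x+b_i).$$

This is a known affine function of $\theta$, so it costs one linear measurement. At the end, $\mathcal A_\alpha$ converts the adversary's output to $\hat\theta$ using the advised permutation. It outputs zero if any step is undefined.

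On $E$, some advice string makes the simulation exact. Take the correct permutation, and let $\tilde\theta$ be the nearest grid point to $\theta$, so that $\|\tilde w_i-\bar w_i\|\le\tau/2$. A neuron with $|\tilde w_i\cdot v|>\tau/2$ is then guessed correctly. Every other neuron has $|\bar w_i\cdot v|\le\tau$, so by Lemma 5 there are at most $m'$ of them. Let the advice bits be their states in the real execution. For this string, $\mathcal A_\alpha$ achieves (5).

Lemma 6 applies to each fixed $\alpha$, conditionally on the revealed values and the coins. A union bound over the strings gives

$$\tfrac14\ \le\ N^{O(n)}\,2^{m'q}\,\big(2^{-B}\mathrm{poly}\big)^{n-q}.$$

Taking logarithms, $B(n-q)\le m'q+Cn\Lambda$. This rearranges to the first bound. The bound also holds for the rounding oracle, whose answers can be computed from exact ones.

**Rounding oracle.** Under (R1), $|f(x)|\le\mathrm{poly}\cdot(1+\|x\|)$. Each rounded answer is therefore specified by an integer with at most $2^P\mathrm{poly}$ possible values. Let the advice consist of the permutation and these $q$ integers. The simulation now needs no measurements, so Lemma 6 and a union bound give

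$$\tfrac14\ \le\ h!\,\big(2^P\mathrm{poly}\big)^q\,\big(2^{-B}\mathrm{poly}\big)^n .$$

Hence $q(P+C\Lambda)\ge n(B-C\Lambda)$. ∎

## Appendix B: Smoothed Networks are Regular

*Proof of Lemma 1.* By Gaussian tail bounds and (1), except with probability $2N^{-2}$, all parameters have magnitude at most $N$ and all $|w_{i1}|,|b_i|\ge N^{-3}$. This gives (R1) and $|t_i|\ge N^{-4}$. Each estimate below can be made to fail with total probability at most $N^{-2}$ by increasing the exponent in $\mathrm{poly}$.

**Gaps.** Condition on the $w_{i1}$, assuming they obey these bounds. Before sorting, the $t_i$ are independent Gaussians with standard deviation at least $\sigma/N$. By (1), all pairwise gaps are at least $1/\mathrm{poly}$.

**Sums.** Condition also on the biases. This fixes the order of the neurons and the at most $h^2$ blocks. The $\gamma_i$ are now independent Gaussians with standard deviation at least $\sigma N^{-3}$. The same lower bound holds for every nonzero integer combination of them. Applying (1) to the block sums completes (R2).

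For a block of size $g$ and either value of $M$, there are at most $(2M+1)^g$ vectors in (G3). By (1), the probability that one of them violates (G3) is at most $N^3/(\sigma\kappa)$. A union bound over the blocks and the two values of $M$ gives (G3).

**Invertibility.** Under the same conditioning, the $s_{ij}$ are independent Gaussians with standard deviation at least $\sigma/N$. Fix a block $G$ of size at most $m$. Given the other rows, the distance from one row of $S_G$ to their span is the absolute value of a Gaussian with standard deviation at least $\sigma/N$. By (1), all these distances, over all such blocks, are at least $1/\mathrm{poly}$. Their reciprocals are the column norms of $S_G^{-1}$. This gives (G1).

**Isolation.** Let $i\notin G$, and condition further on the signatures in $G$, assuming they obey (R1). Then $\|p_G\|\ge\|t_G\|/\|S_G\|\ge1/\mathrm{poly}$, and $\ell_i(p_G)$ is Gaussian with standard deviation at least $\sigma\|p_G\|/N$. By (1), $|\ell_i(p_G)|\ge1/\mathrm{poly}$ for all such pairs $(G,i)$.

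Since $\|\nabla\ell_i\|\le\mathrm{poly}$, no neuron outside $G$ changes sign within distance $1/\mathrm{poly}$ of $p_G$. Together with (2), this gives (G2).

Take $\kappa$ to be the largest of the polynomial bounds. The failure probabilities sum to less than $1/N$. ∎
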